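\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\e}{\hfill$\blacksquare$}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\std}{\preceq_{\mathrm{std}}}
\newcommand{\nstd}{\not\preceq_{\mathrm{std}}}
\newcommand{\pfr}{p_{\mathrm{fr}}}
\newcommand{\pgl}{p_{\mathrm{gl}}}
\allowdisplaybreaks

\begin{document}

\title{The Two Classical Partial Order Rules of Polar Codes\\ Are Complete for Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rules $0\preceq1$ and $01\preceq10$ compare the synthesized channels of a polar code without knowledge of the initial channel. Many further partial orders (POs) are known for binary inputs. We prove that no further PO is valid for all alphabets. Fix the code length $N$ and use Ar{\i}kan's transform over any finite abelian group of order at least $q_0=\exp(N^{O(N)})$. Then every ranking of the $N$ paths that respects the two rules is the exact reliability ranking of some symmetric channel, simultaneously for the capacity, the error probability and the maximal Bhattacharyya parameter. This determines, for these alphabets, the universal PO of each parameter and that of channel degradation. For each fixed prime alphabet size $q$, in contrast, every PO of the binary erasure channel (BEC) becomes valid for all symmetric $q$-ary channels after the paths are padded by $O(\log q)$ symbols. We show that this order of growth is optimal.
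\end{abstract}

\section{Introduction}\label{sec1}

Ar{\i}kan's polar transform \cite{arikan} turns $N=2^n$ copies of a channel $W$ into synthesized channels $W^\alpha$, one for each path $\alpha\in\{0,1\}^n$. A polar code sends information on the most reliable of them. The transform uses only addition, so it is defined over every finite abelian group. It gives capacity-achieving codes for all prime alphabet sizes \cite{sta}, and over $\F_2^m$ it is the basis of polar coding for multiple access channels \cite{abbe,nasser}.

To construct a code one has to rank the synthesized channels. This can be done for a given $W$ by density evolution \cite{mori} or quantization \cite{tal}, or approximately and independently of $W$ by the $\beta$-expansion \cite{beta}. A PO lists comparisons that are correct for all $W$. Mori and Tanaka \cite{mori} used the rule $0\preceq1$. Sch\"urch \cite{schurch} and Bardet \emph{et al.} \cite{bardet} added the rule $01\preceq10$. We call the PO generated by these two rules the \emph{standard PO}. It implies that polar codes are decreasing monomial codes \cite{bardet}. Mondelli, Hassani and Urbanke \cite{mhu} showed that it reduces code construction to about $N/\log^{3/2}N$ channel evaluations, and pointed out that a new rule might reduce this number.

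New rules were first found for the BEC \cite{wu,lin,chin,fast}. Yao \emph{et al.} \cite{yao} then showed that each BEC rule, padded by one symbol, orders the Bhattacharyya parameters or the error probabilities of every binary memoryless symmetric channel (BMSC). Their proof rests on extremal inequalities for binary channels, whereas the two classical rules follow from the algebra of the transform alone. This raises two questions. Does the transform itself force any comparison beyond the two rules? And how do the new POs depend on the input alphabet?

In this paper, we answer the first question completely. For every $n$ and every sufficiently large abelian group, each ranking that respects the two rules is the true ranking of some channel. So there is no third rule, and there is not even a conditional one of the form ``if $\alpha$ is better than $\gamma$, then $\tau$ is better than $\rho$''. A converse to the theorem of \cite{bardet} follows: over such a group, the index set of every decreasing monomial code is the information set of a polar code. For the second question, we extend the theorems of \cite{yao} to every prime alphabet size $q$ and prove that the padding needed is $\Theta(\log q)$. Table \ref{tab} lists the results.

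\begin{table}[htbp]
\caption{POs for symmetric channels over an abelian group $G$}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
&\textbf{Conditions}&\textbf{Conclusion}&\textbf{Result}\\ \hline
1&$|G|\ge q_0(n)$&every ranking that respects the two rules occurs&Theorem \ref{main}\\ \hline
2&$|G|\ge q_0(n)$&the POs of degradation, $I$, $P_e$, $Z$ equal the standard PO&Corollary \ref{complete}\\ \hline
3&$|G|\ge q_1(n,\varepsilon)$, $\mathcal A$ an up-set&some channel has $P_e<\varepsilon$ on $\mathcal A$ and $P_e>1-\varepsilon$ off $\mathcal A$&Theorem \ref{sets}\\ \hline
4&$|G|=q$ prime&BEC POs transfer with padding at most $10\log_2q+20$&Theorem \ref{transfer}\\ \hline
5&$|G|=q$ a large prime&padding $(2-\varepsilon)\log_2q$ is not enough&Theorem \ref{lower}\\ \hline
\end{tabular}
\end{table}

Our construction starts from two known facts. On mixtures of linear channels the polar transform acts by sums and intersections of subspaces \cite{nasser}, and a path corresponds to a series-parallel network \cite{dragoi}. We show that the short cycles and small cuts of this network detect the standard PO exactly, and we build the network into a memoryless channel by a tensor product. For prime $q$ we follow the conjugation argument of \cite{yao}, with new one-step inequalities. Their proofs use a Fourier parameter similar to that of \cite{wd} and the idea behind Stam's inequality \cite{stam}. A quantitative one-step inequality for the entropy over prime alphabets was proved in \cite{gv}.

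Section \ref{sec2} describes the channel model and the known POs. Section \ref{sec3} states the results and gives examples, and Section \ref{sec4} concludes. The longer proofs are in the appendices.

\subsection*{Notations and definitions}

Paths are binary strings $\alpha,\gamma,\tau,\rho$, applied from left to right. The symbol $0$ is the worse transform and $1$ is the better one. We write $|\alpha|$ for the length, $\alpha_{\le j}$ for the prefix of length $j$, and $n_0(\alpha),n_1(\alpha)$ for the numbers of zeros and ones. Throughout, $n\ge1$ and $N=2^n$. As in \cite{yao}, put
\[
Z_0(x)=1-(1-x)^2,\qquad Z_1(x)=x^2,\qquad Z_\alpha=Z_{\alpha_n}\circ\cdots\circ Z_{\alpha_1}.
\]
Entropies are measured in nats.

\section{Known Partial Orders}\label{sec2}

\subsection{Channel Degradation}

Let $G$ be a finite abelian group.

\begin{definition}
A \emph{symmetric channel} $W$ over $G$ is given by a noise $E\in G$ and a state $S$ with finitely many values. The pair $(E,S)$ has a joint law $P$ that does not depend on the input. On input $x$ the output is $(x+E,S)$.
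\end{definition}

For $G=\F_2$ these are, up to equivalence, the BMSCs with finite output alphabet. The capacity is $I(W)=\ln|G|-H(W)$, where $H(W)=H(E|S)$. The symbol error probability and the Bhattacharyya parameter are
\[
P_e(W)=1-\sum_s\max_xP(x,s),\qquad Z(W)=\max_{d\ne0}Z(W;d),\qquad Z(W;d)=\sum_{x,s}\sqrt{P(x,s)P(x+d,s)}.
\]
Thus $Z$ always denotes the \emph{maximal} Bhattacharyya parameter of \cite{sta}.

Let $(E_1,S_1)$ and $(E_2,S_2)$ be independent copies of $(E,S)$. Up to equivalence, Ar{\i}kan's transform $(u_1,u_2)\mapsto(u_1+u_2,u_2)$ produces the symmetric channels
\begin{equation}\label{transform}
W^0:\ \text{noise }E_1-E_2,\ \text{state }(S_1,S_2);\qquad
W^1:\ \text{noise }E_2,\ \text{state }(S_1,S_2,E_1-E_2).
\end{equation}
Substitution gives $Z(W^1)=Z(W)^2$.

We write $W\preceq Q$ if $W$ is obtained by passing the output of $Q$ through a further channel. In that case
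\begin{equation}\label{mono}
I(W)\le I(Q),\qquad P_e(W)\ge P_e(Q),\qquad Z(W;d)\ge Z(Q;d)\ \text{ for all }d.
\end{equation}

\begin{definition}
For paths of length $n$, we write $\alpha\std\gamma$ if $n_1(\alpha_{\le j})\le n_1(\gamma_{\le j})$ for all $j$. A set $\mathcal A$ of paths is an \emph{up-set} if $\alpha\in\mathcal A$ and $\alpha\std\gamma$ imply $\gamma\in\mathcal A$.
\end{definition}

Equivalently, $\alpha\std\gamma$ if $\gamma$ is reached from $\alpha$ by replacements $01\to10$ and $0\to1$: move the $k$-th one of $\alpha$ to the place of the $k$-th one of $\gamma$ for $k=1,2,\dots$, and then add the missing ones. The up-sets are the index sets of decreasing monomial codes.

\begin{proposition}[\cite{mori,schurch,bardet}]\label{known}
If $\alpha\std\gamma$, then $W^\alpha\preceq W^\gamma$ for every symmetric channel $W$ over every $G$.
\end{proposition}

\pf The binary proof applies. By \eqref{transform}, $W^0\preceq W\preceq W^1$. Apart from $S_1,\dots,S_4$, the channel $W^{10}$ has noise $E_2-E_4$ and state $(E_1-E_2,E_3-E_4)$. After the indices $2$ and $3$ are exchanged, $W^{01}$ has the same noise and the state $(E_1-E_2)-(E_3-E_4)$. Hence $W^{01}\preceq W^{10}$. Both transforms preserve degradation, since the degrading channel can be applied to each of the two outputs. \e

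\subsection{Partial Orders for BEC and BMSC}

We write $\alpha\preceq_{BEC}\gamma$ if $Z_\gamma(x)\le Z_\alpha(x)$ for all $x\in[0,1]$. This PO is strictly larger than the standard one. For instance, $0110\preceq_{BEC}1001$ \cite{chin} and $1^k0^{2^k}\preceq_{BEC}0^k1^{2^k}$ \cite{lin}.

\begin{proposition}[\cite{yao}]\label{yaoprop}
Let $W$ be a BMSC and $x=Z(W)$. Then $Z_\alpha(x^2)^{1/2}\le Z(W^\alpha)\le Z_\alpha(x)$ for every $\alpha$. If $\alpha\preceq_{BEC}\gamma$, then $Z(W^{\alpha1})\ge Z(W^{1\gamma})$ and $P_e(W^{\alpha0})\ge P_e(W^{1\gamma})$.
\end{proposition}

We will also use the following elementary family.

\begin{lemma}\label{family}
If $2^K>J$, then $0^K1^J0^J\preceq_{BEC}1^K0^J1^J$.
\end{lemma}

\pf Call the two paths $\alpha$ and $\gamma$. They are complementary, so $Z_\gamma(x)=1-Z_\alpha(1-x)$, and the required inequality is invariant under $x\mapsto1-x$. For $x\le1/2$, the bounds $y\le Z_0(y)\le2y$ give $Z_\gamma(x)\le(2^Jx^{2^K})^{2^J}\le x^{2^J}\le Z_\alpha(x)$. \e

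\section{Partial Orders for Nonbinary Channels}\label{sec3}

\begin{definition}
We write $\alpha\preceq^G\gamma$ if $W^\alpha\preceq W^\gamma$ for every symmetric channel $W$ over $G$. In the same way, $\alpha\preceq^G_I\gamma$, $\alpha\preceq^G_P\gamma$ and $\alpha\preceq^G_Z\gamma$ mean that, for every such $W$,
\[
I(W^\alpha)\le I(W^\gamma),\qquad P_e(W^\alpha)\ge P_e(W^\gamma),\qquad Z(W^\alpha)\ge Z(W^\gamma),
\]
respectively.
\end{definition}

For $G=\F_2$, the last two are the POs introduced in \cite{yao}. All four contain the standard PO.

\subsection{Completeness for Large Alphabets}

List all paths of length $n$ as $\gamma^{(1)},\dots,\gamma^{(N)}$, from best to worst. We call the list \emph{admissible} if $\gamma^{(k)}\std\gamma^{(l)}$ implies $l\le k$. The following is our main result.

\begin{theorem}\label{main}
For every $n$ there is a number $q_0(n)\le\exp(N^{O(N)})$ with the following property. For every finite abelian group $G$ with $|G|\ge q_0(n)$ and every admissible list, there is a symmetric channel $W$ over $G$ such that, for $1\le k<N$,
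\[
I(W^{\gamma^{(k)}})>I(W^{\gamma^{(k+1)}}),\qquad
P_e(W^{\gamma^{(k)}})<P_e(W^{\gamma^{(k+1)}}),\qquad
Z(W^{\gamma^{(k)}})<Z(W^{\gamma^{(k+1)}}).
\]
\end{theorem}

\pf See Appendices \ref{appnet}--\ref{appmain}. \e

The idea is as follows. Suppose that the noise of each channel use lies in a subspace known to the receiver. The uncertainty left in $W^\alpha$ then lies in a subspace formed by taking a sum for each $0$ and an intersection for each $1$. Now take the series-parallel network of a path $\gamma$, and let each subspace be spanned by one edge. If the edges are assigned to the channel uses in their natural order, then $\gamma$ is left with some uncertainty. If $\alpha\nstd\gamma$, then $\alpha$ is left with none, for \emph{any} assignment that uses each edge at most once. A memoryless channel will sometimes draw an edge twice, so we tensor the network with random vectors that make repeated draws linearly independent.

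\begin{corollary}\label{complete}
Let $|G|\ge q_0(n)$. On paths of length $n$:
\begin{enumerate}
\item The POs $\preceq^G$, $\preceq_I^G$, $\preceq_P^G$ and $\preceq_Z^G$ are all equal to $\std$.
\item For each of $I$, $P_e$ and $Z$, a set $\mathcal A$ is an up-set if and only if, for some symmetric channel over $G$, every path in $\mathcal A$ is strictly better than every path outside $\mathcal A$.
\item The largest antichain of each of the four POs has size $(\sqrt{6/\pi}+o(1))N/n^{3/2}$.
\end{enumerate}
\end{corollary}

\pf Every up-set is an initial segment of an admissible list. So 2) follows from Theorem \ref{main}, Proposition \ref{known} and \eqref{mono}. If $\alpha\nstd\gamma$, the up-set $\{\tau:\alpha\std\tau\}$ contains $\alpha$ but not $\gamma$, which gives 1). Part 3) follows from 1), since this is the size of the largest antichain of $\std$ by \cite[Lemma 1 and Theorem 2]{mhu}. \e

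Hence the antichain bound of \cite{mhu} cannot be improved by any PO that is valid for all alphabets. The channel constructed for Theorem \ref{main} is almost noiseless, so the differences between its synthesized channels are small. For a single information set, the separation in error probability can be made almost total.

\begin{theorem}\label{sets}
For every $n$ and $\varepsilon>0$ there is a number $q_1(n,\varepsilon)$ with the following property. For every finite abelian group $G$ with $|G|\ge q_1(n,\varepsilon)$ and every up-set $\mathcal A\subseteq\{0,1\}^n$, some symmetric channel $W$ over $G$ satisfies
\[
P_e(W^\alpha)<\varepsilon\quad(\alpha\in\mathcal A),\qquad P_e(W^\alpha)>1-\varepsilon\quad(\alpha\notin\mathcal A).
\]
\end{theorem}

\pf See Appendix \ref{appmain}. \e

\subsection{POs from BEC to Prime Alphabets}

We now fix the alphabet and allow paths of any length. In this part $q$ is a prime and $G=\F_q$. We first bound the effect of one transform and relate $Z$ to the other parameters.

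\begin{lemma}\label{onestep}
Let $W$ be a symmetric channel over $\F_q$, $z=Z(W)$ and $z'=Z(W^0)$. Then
\begin{gather}
z+\frac{z(1-z)}{30}\le z'\le qz,\label{a}\\
\frac{(1-z)^2}{2q^4}\le1-z'\le\frac{q^5}2(1-z)^2,\label{b}\\
\frac{z^2}4\le P_e(W)\le H(W)\le qz,\label{c}\\
\frac{(1-z)^2}{2q}\le\Delta\le q^3\sqrt{1-z}\quad\text{for both }\Delta=I(W)\text{ and }\Delta=1-\tfrac1q-P_e(W).\label{d}
\end{gather}
\end{lemma}

\pf See Appendix \ref{appstep}. \e

The upper bound in \eqref{a} is from \cite{sta}, and comparisons such as \eqref{c} and \eqref{d} are standard. The first two lines place the channel between two conjugates of the BEC recursion.

\begin{proposition}\label{sandwich}
Let $W$ be a symmetric channel over $\F_q$, $x=Z(W)$ and $T\ge512q^5$. For every path $\alpha$,
\[
Z_\alpha(x^T)^{1/T}\le Z(W^\alpha)\le Z_\alpha(x^{1/T})^T.
\]
\end{proposition}

\pf See Appendix \ref{apptransfer}. \e

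\begin{theorem}\label{transfer}
Let $q$ be a prime, $G=\F_q$ and $t=2\lceil5\log_2q\rceil+18$. If $\alpha\preceq_{BEC}\gamma$, then
\[
\alpha1^t\preceq_Z^G1^t\gamma,\qquad\alpha0^t\preceq_P^G1^t\gamma,\qquad\alpha0^t\preceq_I^G1^t\gamma.
\]
\end{theorem}

\pf See Appendix \ref{apptransfer}. \e

The padding does not depend on the paths. Its dependence on $q$ is optimal up to a constant factor.

\begin{theorem}\label{lower}
Fix $0<\varepsilon<2$. For every sufficiently large prime $q$ there are paths $\alpha\preceq_{BEC}\gamma$ of equal length for which all three conclusions of Theorem \ref{transfer} fail for every integer $0\le t\le(2-\varepsilon)\log_2q$.
\end{theorem}

\pf See Appendix \ref{applower}. \e

Theorem \ref{transfer} also shows that the alphabet in Theorem \ref{main} has to grow with the code length.

\begin{corollary}\label{grow}
Let $q$ be a prime, $G=\F_q$ and $n\ge40\log_2q+80$. On paths of length $n$, each of $\preceq_I^G$, $\preceq_P^G$ and $\preceq_Z^G$ is strictly larger than $\std$. Hence $q_0(n)=\Omega(N^{1/40})$.
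\end{corollary}

\pf Take $t$ from Theorem \ref{transfer}, so that $28\le t\le10\log_2q+20$. Put $K=\lceil\log_2t\rceil+2$ and $J=t+K+1<2^K$, and let $\alpha\preceq_{BEC}\gamma$ be the pair of Lemma \ref{family}. By Theorem \ref{transfer} and $\alpha0^t\std\alpha1^t$, the path $\alpha0^t$ is below $1^t\gamma$ in all three POs. Their prefixes of length $K+J$ contain $J$ and $J-1$ ones, so $\alpha0^t\nstd1^t\gamma$. Their length is $3t+3K+2\le4t\le n$, and a common prefix brings it to $n$. The last claim follows from Bertrand's postulate. \e

\subsection{Examples}

\begin{enumerate}
\item Examples of Theorem \ref{main}:
\begin{enumerate}
\item The POs $100\preceq_Z011$, $1010\preceq_Z0111$ and $1000\preceq_P0111$ hold for every BMSC \cite{yao}. None of them is standard, so each fails over every sufficiently large abelian group.
\item The same is true of $0110\preceq_{BEC}1001$. The network of $1001$ is a cycle of length $8$ with every edge doubled. Uncertainty after the prefix $011$ would require four disjoint pairs of edges whose spans share a nonzero vector. In this network at most two disjoint pairs can do so.
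\item For any $\beta>1$, sorting the paths by $\sum_i\beta^{n-i}\alpha_i$ gives an admissible list. So every such $\beta$-expansion is the exact ranking of some channel. The upper bounds on $\beta$ in \cite{yao} therefore have no counterpart that is valid for all alphabets.
\end{enumerate}
\item Example of Theorem \ref{sets}: the Reed--Muller index set $\{\alpha:n_0(\alpha)\le r\}$ is an up-set. Over a large group, some channel has $P_e<\varepsilon$ on exactly these paths and $P_e>1-\varepsilon$ on all others.
\item Example of Theorem \ref{transfer}: for $G=\F_q$ and every $k$,
$1^k0^{2^k+t}\preceq_I^G1^t0^k1^{2^k}$, since $1^k0^{2^k}\preceq_{BEC}0^k1^{2^k}$. This PO is not standard when $k>t$.
\end{enumerate}

\section{Conclusion}\label{sec4}

When the alphabet is large compared with the code length, the rules $0\preceq1$ and $01\preceq10$ are the only constraints on the ranking of the synthesized channels of Ar{\i}kan's transform. Any further PO has to use a restriction on the alphabet or on the channel. For a prime alphabet size $q$, the POs of the BEC remain available at the price of $\Theta(\log q)$ padding symbols.

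The alphabets in Theorem \ref{main} are far larger than those used in practice. We only know that the least possible $q_0(n)$ lies between a power of $N$ and $\exp(N^{O(N)})$. We have not determined the POs for a fixed small alphabet, and we have not treated the averaged Bhattacharyya parameter or other kernels.

\appendices

\section{Subspaces and Series-Parallel Networks}\label{appnet}

Let $\K$ be a field. For a path $\tau$ and subspaces $V_1,\dots,V_{2^{|\tau|}}$ of a $\K$-vector space, we define a subspace $V^\tau$. For the empty path it is $V_1$. If $V'$ and $V''$ are the spaces $V^\tau$ formed from the first and second halves of a list of length $2^{|\tau|+1}$, then
\[
V^{\tau0}=V'+V'',\qquad V^{\tau1}=V'\cap V''.
\]
Two facts follow by induction.
\begin{itemize}
\item[(F1)] $V^{\tau\rho}$ is contained in the sum of the spaces $V^\tau$ formed from the consecutive groups of $2^{|\tau|}$ indices.
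\item[(F2)] The $2^{|\tau|}$ indices can be partitioned into $2^{n_1(\tau)}$ sets $C$ of size $2^{n_0(\tau)}$ such that $V^\tau\subseteq\sum_{j\in C}V_j$ for each $C$.
\end{itemize}
For (F2), unite the sets of the two halves in pairs at a symbol $0$, and keep all of them at a symbol $1$.

The network $\Gamma_\tau$ is a directed multigraph with two terminals, a source and a sink. For the empty path it is a single edge. The networks $\Gamma_{\tau0}$ and $\Gamma_{\tau1}$ consist of two copies of $\Gamma_\tau$ in series and in parallel, respectively. The edges of the first copy are numbered first. Every simple route between the terminals, ignoring directions, has $2^{n_0(\tau)}$ edges. Also, $\Gamma_{\tau\rho}$ is obtained by replacing each edge of $\Gamma_\rho$ with a copy of $\Gamma_\tau$.

We work in the vector space whose basis is the set of vertices. For an edge $i$, let $e_i$ be its head minus its tail, and let $d$ be the sink minus the source. A \emph{flow} is any $\K$-valued function $f$ on the edges. Its boundary is $\partial f=\sum_if(i)e_i$. The coordinates of $\partial f$ sum to zero on each connected component of the support of $f$. In particular, if $\partial f$ is nonzero and supported on two vertices, then the support of $f$ connects them.

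\begin{lemma}\label{cuts}
A family of flows on $\Gamma_\tau$ with pairwise disjoint supports and a common nonzero boundary has at most $2^{n_1(\tau)}$ members.
\end{lemma}

\pf Call a $\{0,1\}$-valued function on the vertices a \emph{cut} if it is $0$ at the source, is $1$ at the sink, and changes across at most $2^{n_1(\tau)}$ edges. We claim that the cuts span all $\K$-valued functions that vanish at the source. This is clear for a single edge.

In a series composition, extend the cuts of the first copy by the constant $1$ and those of the second copy by the constant $0$. A combination of the former matches a given function on the first copy, and the remainder is a combination of the latter.

In a parallel composition, any two cuts $\phi,\phi'$ of the copies form a cut $(\phi,\phi')$. Write the restrictions of a given function as $\sum_ic_i\phi_i$ and $\sum_jc'_j\phi'_j$. Both coefficient sums equal the value $c$ at the sink. For any fixed cuts $\phi_0,\phi_0'$, the function equals
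\[
\sum_ic_i(\phi_i,\phi_0')+\sum_jc_j'(\phi_0,\phi_j')-c(\phi_0,\phi_0').
\]
This proves the claim.

The common boundary $v$ has coordinate sum zero, so it is nonzero at some vertex other than the source. By the claim, $\langle\phi,v\rangle\ne0$ for some cut $\phi$. Every flow of the family must then use an edge across which $\phi$ changes. \e

\begin{proposition}\label{key}
Let $|\alpha|=|\gamma|=n$ and $\alpha\nstd\gamma$. Let $\Gamma$ consist of finitely many copies of $\Gamma_\gamma$, either vertex-disjoint or joined in parallel. Give some edges of $\Gamma$ one color each from $\{1,\dots,N\}$, so that no color occurs twice in the same copy. Let $V_j$ be spanned by the vectors of the edges of color $j$.
\begin{enumerate}
\item If the copies are disjoint, then $V^\alpha=0$.
\item If the copies are in parallel, then $V^\alpha$ contains no nonzero vector supported on the two terminals.
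\end{enumerate}
\end{proposition}

\pf Choose $h$ with $a:=n_1(\alpha_{\le h})>g:=n_1(\gamma_{\le h})$, and put $\ell=2^{h-a}$. Each copy of $\Gamma_\gamma$ is built from copies of $\Gamma_{\gamma_{\le h}}$, which we call \emph{cells}. A cell has $2^h$ edges, and connecting its terminals inside the cell takes at least $2^{h-g}\ge2\ell$ edges.

Split the colors into consecutive groups of size $2^h$. Fix a group and a vector $v$ in its space $V^{\alpha_{\le h}}$. By (F2), the group is partitioned into sets $C_1,\dots,C_{2^a}$ of size $\ell$, and $v=\partial f_k$ for a flow $f_k$ that uses only colors in $C_k$.

For a cell $X$, let $v_k(X)$ be the boundary of the restriction of $f_k$ to $X$. It agrees with $v$ at the inner vertices of $X$. Hence
\[
v_k(X)-v_l(X)=c_{kl}(X)\,d_X
\]
for scalars $c_{kl}(X)$, where $d_X$ is the sink of $X$ minus its source. Call $X$ \emph{crossed} if some $c_{kl}(X)$ is nonzero.

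If $X$ is not crossed, then $2^a>2^g$ flows on $X$ with disjoint supports have the same boundary. By Lemma \ref{cuts} this boundary is zero. Therefore
\begin{equation}\label{crossed}
v=\sum_{X\text{ crossed}}v_1(X).
\end{equation}
If $X$ is crossed, the vectors $v_k(X)$ are not all equal, so for every $k$ there is an $l$ with $c_{kl}(X)\ne0$. The edges of $X$ with colors in $C_k\cup C_l$ then connect the terminals of $X$. This takes at least $2\ell$ edges, and colors do not repeat, so every color of $C_k$ occurs in $X$. As $k$ was arbitrary, \emph{the $2^h$ edges of a crossed cell carry exactly the $2^h$ colors of the group}.

1) Suppose that the copies are disjoint. The restriction of $f_k-f_l$ to one copy has boundary zero, so $\sum_Xc_{kl}(X)d_X=0$, summed over the cells of that copy. If one term is nonzero, so is a second. But two crossed cells in the same copy would repeat a color. Thus no cell is crossed, and $v=0$ by \eqref{crossed}. This holds for every group, so $V^\alpha=0$ by (F1).

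2) Suppose that the copies are in parallel. By (F1), a vector of $V^\alpha$ is a sum of one vector $v$ from each group. A cell is crossed for at most one group. By \eqref{crossed}, the sum is therefore the boundary of a flow that uses at most $\ell$ edges of each cell. Its support does not connect the terminals of any cell within that cell, so it does not connect the terminals of $\Gamma$. \e

\section{Construction of the Channel}\label{appchannel}

Put $D=(N+1)^{N-1}$ and let $M\ge2ND$ be an integer. We treat two settings together:
\begin{itemize}
\item $M$ is a prime power and $R=\K=Y=B=\F_M$;
\item $R=\Z$, $\K=\mathbb Q$, $Y=\{1,\dots,M\}$ and $B=\{1,\dots,M^{N^2+2}\}$.
\end{itemize}
We construct a noise with finitely many values in $R^m$. The transform \eqref{transform} and the parameters $H$, $P_e$ and $Z$ make sense for such a noise also when $R=\Z$. It will be moved into $G$ in Appendix \ref{appmain}.

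Let $U=R^{N+1}$, and put $u(y)=(1,y,\dots,y^N)\in U$ for $y\in Y$. For each path $\gamma$ of length $n$ we form two \emph{blocks}.
\begin{itemize}
\item An element of the \emph{free block} assigns a tensor in $U^{\otimes N}$ to each vertex of $\Gamma_\gamma$.
\item The \emph{glued block} is the quotient of the free block in which, at each of the two terminals, only the first coordinate of the tensor is kept.
\end{itemize}
The first coordinate of any tensor $u(y_1)\otimes\cdots\otimes u(y_N)$ is $1$. The direct sum of all $2N$ blocks is $R^m$, where $m\le2N(N+1)^{N+1}$ does not depend on $M$.

Choose weights $\pfr(\gamma),\pgl(\gamma)\ge0$ for the free and glued blocks, with total at most $1/N$. The state of $W$ consists of a \emph{type} and an independent uniform $y\in Y$. A type is a pair (block, edge number $i\in\{1,\dots,N\}$), and its probability is the weight of the block. With the remaining probability the type is void and the noise is zero.

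Given a type with edge number $i$, draw $w\in U^{\otimes(N-1)}=R^D$ uniformly from $B^D$. Let $w[i,y]\in U^{\otimes N}$ be the tensor obtained from $w$ by inserting $u(y)$ as the $i$-th factor. The noise is
\begin{equation}\label{noise}
E=w[i,y]\otimes e_i,
\end{equation}
regarded as an element of the chosen block. The receiver is not told $w$.

\begin{lemma}\label{bounds}
For a path $\alpha$ of length $n$, put
\[
A(\alpha)=N^2\Big(\frac1M+\sum_{\gamma}\pgl(\gamma)+\sum_{\gamma:\,\alpha\std\gamma}\pfr(\gamma)\Big),\qquad
A'(\alpha)=N^2\Big(\frac1M+\sum_{\gamma:\,\alpha\std\gamma}\pgl(\gamma)\Big).
\]
Then
\begin{align*}
\tfrac14\pfr(\alpha)^N&\le P_e(W^\alpha)\le A(\alpha),\\
\tfrac14\pfr(\alpha)^N&\le H(W^\alpha)/\ln M\le2N^3D\,A(\alpha),\\
\tfrac14\pgl(\alpha)^N&\le Z(W^\alpha)\le A'(\alpha).
\end{align*}
\end{lemma}

\pf The channel $W^\alpha$ is formed from $N$ uses of $W$, with variables $y_j,w_j,E_j$. Its state contains all $N$ types and all $y_j$. Let $V_j\subseteq\K^m$ be the image of the $\K$-linear map $w\mapsto E$ in \eqref{noise} for use $j$, with $V_j=0$ for the void type.

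\emph{Step 1: reduction to subspaces.} Suppose that two values of $(E_1,\dots,E_N)$ are compatible with the same state of $W^\alpha$. Then the two noises of $W^\alpha$ differ by an element of $V^\alpha$. This follows from \eqref{transform} by induction: at a symbol $0$ the differences of the two halves are subtracted, and at a symbol $1$ the state forces them to be equal. Given the types and the $y_j$, the noise has at most $|B|^{ND}\le M^{2N^3D}$ values. Hence
\begin{equation}\label{reduce}
P_e(W^\alpha)\le\Pr(V^\alpha\ne0),\qquad
\frac{H(W^\alpha)}{\ln M}\le2N^3D\Pr(V^\alpha\ne0),\qquad
Z(W^\alpha;v)\le\Pr(v\in V^\alpha).
\end{equation}
Each $V_j$ lies in one block. So $V^\alpha$ is the direct sum of its parts in the blocks, and each part is computed from the $V_j$ in that block, with the other $V_j$ replaced by $0$. A block of weight $p$ is chosen by some use with probability at most $N^2p$.

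\emph{Step 2: upper bounds for $P_e$ and $H$.} Except with probability at most $N^2/M$, the elements $y_1,\dots,y_N$ are distinct. Assume this, and pick a further element $y_0\in Y$. By the Vandermonde determinant, the tensors
\[
u(y_{j_1})\otimes\cdots\otimes u(y_{j_N}),\qquad(j_1,\dots,j_N)\in\{0,\dots,N\}^N,
\]
form a basis over $\K$. In this basis, the free block of $\gamma$ is the vertex space of disjoint copies of $\Gamma_\gamma$, one for each tuple $(j_1,\dots,j_N)$. All basis tensors have first coordinate $1$, so the glued block is the vertex space of these copies joined in parallel.

If use $j$ has chosen this block and the edge number $i$, then $V_j$ is spanned by edge $i$ of the copies with $j_i=j$. Give those edges color $j$. An edge receives at most one color, namely $j_i$. A color occurs at most once in each copy, since each use chooses only one edge number. Thus Proposition \ref{key} applies to both blocks of every $\gamma$ with $\alpha\nstd\gamma$.

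By part 1) of that proposition, $V^\alpha$ is zero in the free blocks of all these $\gamma$. A union bound over the remaining blocks gives $\Pr(V^\alpha\ne0)\le A(\alpha)$.

\emph{Step 3: upper bound for $Z$.} Fix $v\ne0$. First suppose that $v$ is supported on the terminals of glued blocks, and that it is nonzero in the glued block of $\gamma$. If $\alpha\std\gamma$, we use that $v\in V^\alpha$ requires some use to choose this block. If $\alpha\nstd\gamma$, then by part 2) of Proposition \ref{key} it requires two of the $y_j$ to coincide. In both cases $\Pr(v\in V^\alpha)\le A'(\alpha)$.

Otherwise $v$ has a nonzero tensor $\Psi\in U^{\otimes N}$ at some vertex of some block. Condition on the types. Regard a polynomial $\pi$ of degree at most $N$ as the linear functional with $\langle\pi,u(y)\rangle=\pi(y)$. For each $i$, let $\pi_i$ be the monic polynomial of degree $N$ whose roots are the $y_j$ of the uses that chose this block and edge number $i$, together with as many new independent uniform elements of $Y$ as are needed. All $N^2$ roots are independent and uniform.

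If $v\in V^\alpha\subseteq\sum_jV_j$, then $\langle\pi_1\otimes\cdots\otimes\pi_N,\Psi\rangle=0$. The left side is a polynomial of degree at most $N^2$ in the roots. It is a nonzero polynomial, because products of elementary symmetric polynomials, one from each of $N$ disjoint sets of variables, are linearly independent. By the Schwartz--Zippel lemma \cite{schwartz}, it vanishes with probability at most $N^2/M\le A'(\alpha)$. With \eqref{reduce}, all three upper bounds are proved.

\emph{Step 4: lower bounds.} There are signs $\sigma_i=\pm1$ with the following property: when \eqref{transform} is applied along $\alpha$ to vectors in the vertex space of $\Gamma_\alpha$, adding $\sigma_ie_i$ to the $i$-th input for all $i$ leaves the state unchanged and adds $d$ to the noise. To see this by induction, keep the signs of both halves at a symbol $1$, and reverse those of the second half at a symbol $0$.

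Take one of the two blocks of $\alpha$, with weight $p$. With probability $p^N$, use $i$ chooses this block and edge number $i$, for every $i$. Condition on this event and on the $y_j$. Put
\[
\mathbf w=(w_1,\dots,w_N)\in B^{ND},\qquad \mathbf w^*=\Big(\sigma_i\bigotimes_{j\ne i}u(y_j)\Big)_{i=1}^N.
\]
Adding $\mathbf w^*$ to $\mathbf w$ leaves the state of $W^\alpha$ unchanged and adds
\[
v=u(y_1)\otimes\cdots\otimes u(y_N)\otimes d\ne0
\]
to its noise. In the glued block $v$ is simply $d$, so it does not depend on the $y_j$.

We divide $B^{ND}$ into \emph{runs} of $M$ points. For $R=\F_M$, the runs are the lines $\mathbf w+\F_M\mathbf w^*$. For $R=\Z$, we cut each maximal progression with step $\mathbf w^*$ into runs of $M$ consecutive points, starting from its first point. If $\mathbf w$ is left over, then $\mathbf w+M\mathbf w^*\notin B^{ND}$. The entries of $\mathbf w^*$ are at most $M^{N^2}$ in absolute value, so the fraction left over is at most $ND/M\le1/2$.

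Reveal the run to the receiver. This cannot increase $P_e$, $H$ or $Z(\,\cdot\,;v)$. Given the run, the noise is uniform on $M$ points that form a line or a progression in direction $v$. Such a noise has error probability $1-1/M\ge1/2$, entropy $\ln M$, and $Z(\,\cdot\,;v)\ge1-1/M$. The free block gives the lower bounds for $P_e$ and $H$, and the glued block gives the one for $Z$. \e

\section{Proofs of Theorems \ref{main} and \ref{sets}}\label{appmain}

\textbf{Proof of Theorem \ref{main}.} Put
\[
\theta=\frac1{25N^6D},\qquad p_c=\theta^{(N+1)^{2N-c}}\quad(0\le c\le2N),\qquad M_0=\frac1{p_0}.
\]
Then $p_c=p_{c+1}^{N+1}\le\theta p_{c+1}^N$. Take the weights
\[
\pgl(\gamma^{(k)})=p_k,\qquad\pfr(\gamma^{(k)})=p_{N+k},
\]
whose total is at most $2N\theta\le1/N$, and any $M\ge M_0$ allowed in Appendix \ref{appchannel}. Since the list is admissible,
\[
A(\gamma^{(k)})\le3N^3p_{N+k}\le3N^3\theta\,\pfr(\gamma^{(k+1)})^N,\qquad
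A'(\gamma^{(k)})\le3N^3p_k\le3N^3\theta\,\pgl(\gamma^{(k+1)})^N
\]
for $k<N$. As $6N^6D\theta<1/4$, Lemma \ref{bounds} shows that $P_e$, $H$ and $Z$ are strictly increasing along the list.

It remains to move the noise into $G$. Put
\[
b=M_0^{N^2+N+2},\qquad L=(4Nb+1)^m,\qquad q_0(n)=L^{m\lceil\log_2M_0\rceil}.
\]
Both $m$ and $\log M_0$ are $N^{O(N)}$, so $q_0(n)\le\exp(N^{O(N)})$. Let $|G|\ge q_0(n)$.

Suppose that $G$ has an element $g$ of order at least $L$. Use $R=\Z$ and $M=M_0$. The entries of the noise \eqref{noise} are at most $b$ in absolute value. Each group element in the noise or state of $W^\alpha$ is a signed sum of at most $N$ such noises. So these elements, and their pairwise differences, lie in $[-2Nb,2Nb]^m$. The homomorphism
\[
\iota:\Z^m\to G,\qquad\iota(x)=\sum_{k=1}^mx_k(4Nb+1)^{k-1}g,
\]
is injective on this box and commutes with \eqref{transform}. Replacing $E$ by $\iota(E)$ therefore preserves $P_e$, $H$ and $Z$ of every $W^\alpha$.

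Otherwise every invariant factor of $G$ is smaller than $L$, so there are at least $m\lceil\log_2M_0\rceil$ nontrivial invariant factors. A prime $p$ that divides the smallest one divides all of them. Hence $G$ contains the additive group $\F_M^m$ with $M=p^{\lceil\log_2M_0\rceil}\ge M_0$, and we use $R=\F_M$. In both cases $I=\ln|G|-H$ completes the proof. \e

\textbf{Proof of Theorem \ref{sets}.} Put $\pfr(\gamma)=N^{-2}$ for $\gamma\notin\mathcal A$, and let all other weights be zero. Since $\mathcal A$ is an up-set, Lemma \ref{bounds} gives
\[
P_e(W^\alpha)\le N^2/M\quad(\alpha\in\mathcal A),\qquad P_e(W^\alpha)\ge N^{-2N}/4\quad(\alpha\notin\mathcal A).
\]
Use $r$ independent copies of $W$ side by side, with noise in $R^{mr}$. This raises each $1-P_e(W^\alpha)$ to the power $r$. Choose $r$ with $(1-N^{-2N}/4)^r<\varepsilon$, and then an integer $M_0\ge2ND$ with $rN^2/M_0<\varepsilon$. Every $M\ge M_0$ gives the required bounds. The embedding into $G$ is the one above, with $mr$ in place of $m$. \e

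\section{Proof of Lemma \ref{onestep}}\label{appstep}

Let $p$ be the conditional law of $E$ given $S$, let $p_d$ be its shift by $d$, and let $\nu$ be the uniform law on $\F_q$. Unless stated otherwise, expectations are over $S$.

\textbf{Proof of \eqref{a}.} Subadditivity of the square root gives $Z(W^0;d)\le\sum_cZ(W;c+d)Z(W;c)$. For $d\ne0$ each term is at most $z$, so $z'\le qz$.

For the lower bound assume $z>0$, and choose $d\ne0$ with $Z(W;d)=z$. Let $P_c$ be the law of $(E+c,S)$. The map that defines $W^0$ in \eqref{transform} sends both $P_d\otimes P_0$ and $P_0\otimes P_{-d}$ to the shift by $d$ of the image of $P_0\otimes P_0$. The same holds for their average. The Bhattacharyya coefficient of two laws does not decrease under a map, so
\[
z'\ge\Ex\sqrt{(X_1^2+X_2^2)/2}.
\]
Here $X_1$ and $X_2$ are independent, $X_1$ is distributed as $\sqrt{P_d/P_0}$ under $P_0$, and $X_2$ is distributed as $\sqrt{P_0/P_d}$ under $P_d$. Both have mean $z$. By Jensen's inequality, the bound remains true when either of them is replaced by $z$. Moreover,
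\[
\sqrt{\frac{x^2+z^2}2}-\frac{x+z}2=\frac{(x-z)^2/4}{\sqrt{(x^2+z^2)/2}+(x+z)/2}\ge\frac{(x-z)^2}{5(x+z)}\qquad(x\ge0).
\]
Averaging the two resulting bounds gives
\begin{equation}\label{gain}
z'\ge z+\frac1{10}\Big(\Ex\frac{(X_1-z)^2}{X_1+z}+\Ex\frac{(X_2-z)^2}{X_2+z}\Big).
\end{equation}
Consider a point with $P_0\ge P_d$ and $P_0>0$, and put $r=\sqrt{P_d/P_0}$. Its contribution to the bracket in \eqref{gain} is
\[
P_0\Big(\frac{(r-z)^2}{r+z}+\frac{r(1-rz)^2}{1+rz}\Big).
\]
If $r<z/2$, the first fraction is at least $z/6$. If $r\ge z/2$, the second is at least $z(1-r)^2/4$. So the contribution is at least $\frac z6(\sqrt{P_0}-\sqrt{P_d})^2$. By symmetry this also holds when $P_d>P_0$. Summing over all points shows that the bracket is at least $z(1-z)/3$.

\textbf{Proof of \eqref{b}.} Put $\hat p(\xi)=\sum_xp(x)\exp(2\pi\mathrm i\,\xi x/q)$ and $\mu(W)=\max_{\xi\ne0}\Ex|\hat p(\xi)|^2$. By \eqref{transform}, $\mu(W^0)=\mu(W)^2$. We claim that
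\begin{equation}\label{fourier}
\frac{2\mu(W)}{q^2}\le1-Z(W)\le2q\,\mu(W).
\end{equation}
We have $1-Z(W;d)=\frac12\Ex\|\sqrt p-\sqrt{p_d}\|_2^2$. Since $q$ is prime, $|1-\exp(2\pi\mathrm i\,\xi d/q)|\ge4/q$ for $\xi,d\ne0$. Thus
\[
\tfrac4q|\hat p(\xi)|\le\|p-p_d\|_1\le2\|\sqrt p-\sqrt{p_d}\|_2,
\]
which gives the first inequality. The second follows from
\[
\|\sqrt p-\sqrt{p_d}\|_2^2\le4\|\sqrt p-\sqrt\nu\|_2^2\le4q\|p-\nu\|_2^2=4\sum_{\xi\ne0}|\hat p(\xi)|^2.
\]
Applying \eqref{fourier} to both $W$ and $W^0$ yields \eqref{b}.

\textbf{Proof of \eqref{c}.} Let $\eta=1-\max_xp(x)$. Separate the term with the maximizing $x$ and apply the Cauchy--Schwarz inequality to the others. This gives $\sum_x\sqrt{p(x)p(x+d)}\le2\sqrt\eta$ for $d\ne0$, so $z^2\le4P_e(W)$. By the monotonicity of R\'enyi entropies,
\[
\eta\le-\ln\max_xp(x)\le H(p)\le\ln\Big(\sum_x\sqrt{p(x)}\Big)^2\le\sum_{d\ne0}\sum_x\sqrt{p(x)p(x+d)}.
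\]
Taking expectations gives the other two inequalities.

\textbf{Proof of \eqref{d}.} Let $\kappa=\Ex\|p-\nu\|_1$. Then $1-z\le\frac12\Ex\|p-p_d\|_1\le\kappa$ for any $d\ne0$. By Parseval's identity and \eqref{fourier}, $\kappa^2\le q\mu(W)\le q^3(1-z)$. Finally,
\[
\frac\kappa{2q}\le\Ex\max_xp(x)-\frac1q\le\kappa,\qquad
\frac{\kappa^2}2\le I(W)\le q\,\Ex\|p-\nu\|_2^2\le q\kappa.
\]
The bounds on $I(W)$ are Pinsker's inequality and the bound of relative entropy by $\chi^2$-divergence. Together these prove \eqref{d}. \e

\section{Proofs of Proposition \ref{sandwich} and Theorem \ref{transfer}}\label{apptransfer}

\textbf{Proof of Proposition \ref{sandwich}.} We have $Z(W^1)=Z(W)^2$, and $Z_0,Z_1$ are increasing. By induction on $|\alpha|$, it suffices to prove
\[
(z')^T\ge Z_0(z^T),\qquad(z')^{1/T}\le Z_0(z^{1/T}),
\]
with $z,z'$ as in Lemma \ref{onestep}. We use $1-(1-\delta)^T\ge T\delta/(1+T\delta)$ for $0\le\delta\le1$.

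For the first inequality put $\delta=1-z$. If $T\delta\ge30$, then \eqref{a} gives $(z')^T\ge z^T(1+\delta/30)^T\ge2z^T\ge Z_0(z^T)$. If $T\delta<30$, then \eqref{b} and $T\ge512q^5$ give
\[
1-(z')^T\le\frac{Tq^5\delta^2}2\le\Big(\frac{T\delta}{31}\Big)^2\le(1-z^T)^2.
\]

For the second inequality put $\eta=1-z^{1/T}$, so that $Z_0(z^{1/T})=z^{1/T}(1+\eta)=1-\eta^2$. If $(1+\eta)^T\ge q$, the claim follows from $z'\le qz$. Otherwise $T\eta<\log_2q$, because $1+\eta\ge2^\eta$. Then \eqref{b} gives
\[
1-(z')^{1/T}\ge\frac{1-z'}T\ge\frac{(1-z)^2}{2q^4T}\ge\frac{T\eta^2}{2q^4(1+\log_2q)^2}\ge\eta^2.
\]
\e

\textbf{Proof of Theorem \ref{transfer}.} Put $T=2^{t/2}\ge512q^5$, $x=Z(W)$ and $y=Z_\alpha(x^T)$. Since $Z(W^{1^t})=x^{T^2}$, Proposition \ref{sandwich} gives
\[
Z(W^{1^t\gamma})\le Z_\gamma(x^T)^T\le y^T\le Z(W^\alpha)^{T^2}=Z(W^{\alpha1^t}).
\]
This is the first claim. Now put $Q=W^{1^t\gamma}$ and $Q'=W^{\alpha0^t}$. We have $Z(Q)\le y^T$ and $Z(Q')\ge Z_{0^t}(y)^{1/T}\ge\sqrt y$.

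If $1-y\ge1/q$, then $y^{T-1}\le\exp(-(T-1)/q)\le1/(4q)$. By \eqref{c},
\[
P_e(Q)\le H(Q)\le qy^T\le y/4\le P_e(Q')\le H(Q').
\]
If $\eta=1-y<1/q$, then $1-Z(Q)\ge\eta$ and $1-Z(Q')\le\eta^{2^t}\le\eta^{16}$. Both quantities $\Delta$ in \eqref{d} then satisfy
\[
\Delta(Q')\le q^3\eta^8\le\frac{\eta^2}{2q}\le\Delta(Q).
\]
In either case $P_e(Q)\le P_e(Q')$ and $I(Q)\ge I(Q')$. \e

\section{Proof of Theorem \ref{lower}}\label{applower}

Put $J=\lceil(\log_2q)^2\rceil$, and choose $K$ with $J<2^K\le2J$. Let $\alpha=0^K1^J0^J$ and $\gamma=1^K0^J1^J$, so that $\alpha\preceq_{BEC}\gamma$ by Lemma \ref{family}. Put $\ell=\lfloor q/J\rfloor$. Let $W$ have a constant state and the noise law
\[
p(x)=\frac2\ell\sin^2\frac{\pi x}\ell\qquad(0\le x\le\ell).
\]
Then
\[
Z(W)\ge Z(W;1)=\cos\frac\pi\ell=1-O(J^2/q^2),\qquad
\mu(W)\ge|\hat p(1)|^2\ge\cos^2\frac{\pi\ell}q=1-O(J^{-2}).
\]
Let $q$ be large and $t\le(2-\varepsilon)\log_2q$.

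On the path $\alpha0^t$, we have $\mu(W^{0^K})=\mu(W)^{2^K}\ge1/2$. Hence $Z(W^{0^K})\le1-q^{-2}$ by \eqref{fourier}. Each later $1$ squares $Z$, and each later $0$ multiplies it by at most $q$. Therefore
\begin{equation}\label{good}
Z(W^{\alpha0^t})\le q^{J+t}\exp(-2^J/q^2).
\end{equation}

On the path $1^t\gamma$, we have $Z(W^{1^{t+K}})\ge1-O(J^3q^{-\varepsilon})\ge1/2$. We follow $\delta=1-Z$ through the remaining symbols. By \eqref{a}, each $0$ multiplies $\delta$ by at most $59/60$. So $\delta\le q^{-6}$ after $J_0=\lceil360\ln q\rceil$ zeros. By \eqref{b}, each further $0$ replaces $q^5\delta$ by at most its square. Each $1$ at most doubles $\delta$. Therefore
\begin{equation}\label{bad}
1-Z(W^{1^t\gamma})\le2^Jq^{-2^{J-J_0}}.
\end{equation}

The right sides of \eqref{good} and \eqref{bad} tend to zero faster than every power of $1/q$. By \eqref{c} and \eqref{d}, the channel $W^{\alpha0^t}$ is strictly better than $W^{1^t\gamma}$ in $Z$, $P_e$ and $I$. Since $Z(W^{\alpha1^t})\le Z(W^{\alpha0^t})$, all three conclusions of Theorem \ref{transfer} fail. \e

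\end{document}
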